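\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\SSS}{\mathcal{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Counting the stable imputations of service provider alliances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the choreography enactment pricing game, providers ally to control the price of a composite service. Cohen, Cordeiro and Echabbi detect an alliance by comparing its profits with one imputation. They state that this imputation is the only point of the bargaining set once the user's budget reaches the VCG payment. We show that neither the uniqueness nor the threshold holds, and we determine how badly they can fail when providers may own many services.

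With $n$ providers, a network of polynomial size and a suitable budget above the VCG payment, the bargaining set can have $2^{n^2/4-O(n\log n)}$ isolated points. In every $n$-player game with transferable utility it has at most $2^{n^2+O(n\log n)}$ connected components, so the maximum is $2^{\Theta(n^2)}$. We also characterize the possible components up to affine isomorphism. Finally, the budgets at which the proposed imputation is stable can form $2^{n-O(\log n)}$ disjoint intervals, and never form more than $O(n^24^n)$.
\end{abstract}

\section{Introduction}

A service choreography is a distributed application assembled from services sold by independent vendors. Its user buys the cheapest combination that does the job. A group of vendors that can supply one combination and obstruct the others may therefore raise the price up to the user's budget.

Such an alliance lasts only if its members agree on how to divide the profit. This suggests a way to detect it: work out which divisions are stable, and compare them with the observed margins. Cohen, Cordeiro and Echabbi~\cite{CCE} follow this approach, with the bargaining set as their notion of stability. They give a closed formula for an imputation $x^*$ and state that it is the unique stable one. They also state that it is available exactly when the budget reaches the total payment of the Vickrey--Clarke--Groves (VCG) mechanism.

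Their argument only considers threats by coalitions that exclude a single provider. The bargaining set allows all coalitions, and a market with four providers already contradicts both statements (Section~\ref{sec:game}). One may still hope for weaker versions, such as a short list of stable divisions, a few simple regions of them, or a few budget thresholds.

In this work we rule out these weaker versions for markets in which providers may own many services. The bargaining set of a market with $n$ providers can have $2^{\Omega(n^2)}$ isolated points (Theorem~\ref{th:lower}). Up to the constant in the exponent, no game with transferable utility has more components (Theorem~\ref{th:upper}). Up to affine isomorphism, a component can be any connected finite union of polytopes with integer normals (Theorem~\ref{th:shape}). As the budget grows, $x^*$ gains and loses stability $2^{\Theta(n)}$ times in the worst case (Theorem~\ref{th:budget}). The lower bounds all come from one construction, which lets us prescribe the bargaining set in a neighborhood of $x^*$.

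\section{Problem statement}

We use the model of~\cite{CCE}. A \emph{network} is a directed acyclic graph with a source $s$ and a sink $t$. Every other vertex is a \emph{service}, which has a positive cost and an owner in a set $\SSS$ of $n$ \emph{providers}. A provider may own several services. By a \emph{path} we mean an $s$--$t$ path, and its cost is the total cost of its services. No provider owns a whole path. The user buys one path and pays at most a \emph{budget} $p$.

For $X\subseteq\SSS$, let $c^X$ be the least cost of a path whose services are all owned by members of $X$, with $c^X=\infty$ if there is none. We write $c^{-X}=c^{\SSS\setminus X}$ and $c^{-j}=c^{-\{j\}}$. We assume that every $c^{-j}$ is finite.

We ask how complicated the set of stable divisions can be for a given $n$, and how stability depends on $p$. A family of networks has \emph{polynomial size} if the number of services and the bit length of the costs are polynomial in $n$.

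\section{Cooperative game theory}

\subsection{Transferable utility games and the bargaining set}

A \emph{game with transferable utility} (TU game) is a function $v:2^\SSS\to\RR$ with $v(\emptyset)=0$. For $x\in\RR^\SSS$ we write $x(X)=\sum_{k\in X}x_k$. The vector $x$ is an \emph{imputation} if $x(\SSS)=v(\SSS)$ and $x_k\ge v(\{k\})$ for all $k$. The \emph{excess} of a coalition $X$ at $x$ is $e(X)=v(X)-x(X)$.

An \emph{objection} of $i$ against $j$ is a pair $(P,y)$ such that $i\in P$, $j\notin P$, $y(P)\le v(P)$, $y\ge x$ on $P$, and $y_i>x_i$. A \emph{counter-objection} to it is a pair $(Q,z)$ such that $j\in Q$, $i\notin Q$, $z(Q)\le v(Q)$, $z\ge y$ on $Q\cap P$, and $z\ge x$ on $Q\setminus P$. An objection with no counter-objection is \emph{justified}.

\begin{definition}[\cite{AM,DM63}]
An imputation is \emph{stable} if it admits no justified objection. The \emph{bargaining set} $\BB$ is the set of stable imputations.
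\end{definition}

\subsection{The geometry of objections}

\begin{lemma}\label{lem:bonus}
Let $i\in P$ and $j\notin P$. Player $i$ has a justified objection against $j$ through $P$ if and only if there is a vector $\beta\ge0$, supported on $P\setminus\{i\}$, such that
\begin{equation}\label{eq:bonus}
\beta(\SSS)<e(P)\qquad\text{and}\qquad \beta(Q)>e(Q)\quad\text{for every $Q$ with $j\in Q$, $i\notin Q$.}
\end{equation}
The pairs $(v,x)$ with this property form a convex set. For fixed $v$, the vectors $x$ with this property are the solutions of finitely many strict linear inequalities with integer coefficients and real right-hand sides.
\end{lemma}

\begin{proof}
Given an objection, let $\beta=y-x$ on $P\setminus\{i\}$. Then $\beta(\SSS)<e(P)$. Conversely, any such $\beta$ gives an objection in which $i$ keeps the rest of $e(P)$. A coalition $Q$ with $j\in Q$ and $i\notin Q$ supports a counter-objection exactly when $x(Q)+\beta(Q)\le v(Q)$. This proves the equivalence.

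The conditions are linear in $(v,x,\beta)$, and a projection of a convex set is convex. The last claim follows by Fourier--Motzkin elimination of $\beta$, since every inequality that involves $x$ is strict.
\end{proof}

We call $\beta$ a \emph{bonus}. It \emph{blocks} $Q$ if $\beta(Q)>e(Q)$. We will often use the fact that a bonus paid by $P$ cannot block a coalition $Q$ with $e(Q)\ge e(P)$. Since the inequalities in~\eqref{eq:bonus} are strict, requiring $y>x$ on all of $P$ would define the same bargaining set.

Call a set \emph{admissible} if it is a finite union of polytopes, each defined by inequalities with integer coefficients and real right-hand sides. Lemma~\ref{lem:bonus} shows that $\BB$ is admissible, which is a theorem of Maschler~\cite{Maschler}.

\begin{theorem}\label{th:upper}
The bargaining set of a TU game with $n\ge3$ players has at most $(n2^n)^{n-1}=2^{n^2+O(n\log n)}$ connected components.
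\end{theorem}

\begin{proof}
We use two standard facts~\cite[Sections 3.3 and 4.G]{Hatcher}. By Alexander duality, the number of components of a compact polyhedron $K\subset\RR^d$, $d\ge2$, is the rank of $H_{d-1}(\RR^d\setminus K)$. By the nerve theorem, a finite union of open convex sets is homotopy equivalent to the simplicial complex of subfamilies with a common point.

Identify the hyperplane $x(\SSS)=v(\SSS)$ with $\RR^{n-1}$. There are $M=n(n-1)2^{n-2}$ triples $(i,j,P)$. By Lemma~\ref{lem:bonus}, the complement of $\BB$ is the union of $M$ open convex sets and the $n$ open half-spaces $x_k<v(\{k\})$. The nerve has at most $\binom{M+n}{n-1}$ simplices of dimension $n-2$. The number of components is therefore at most
\[
\binom{M+n}{n-1}\le\left(\frac{3(M+n)}{n-1}\right)^{n-1}\le(n2^n)^{n-1}.\qedhere
\]
\end{proof}

\section{The choreography enactment pricing game}\label{sec:game}

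A coalition can charge neither more than the budget nor more than the cost of a path that avoids it. Its value is
\[
v(X)=\max\{0,\ \min(p,c^{-X})-c^X\},
\]
which is $0$ when $c^X=\infty$. For $p\ge c^\SSS$, let $A$ be the set of providers that own a service on some path of cost at most $p$. The vector and the threshold proposed in~\cite[Theorems 1 and 2]{CCE} are
\begin{equation}\label{eq:xstar}
x^*_j=\frac{v(\SSS)}{|A|}+c^{-j}-\frac1{|A|}\sum_{k\in A}c^{-k}\quad(j\in A),
\qquad
p_0=c^\SSS+\sum_{j\in\SSS}\bigl(c^{-j}-c^\SSS\bigr),
\end{equation}
with $x^*_j=0$ outside $A$. The number $p_0$ is the total VCG payment.

\paragraph{Example.} Four providers own one service each, of cost $1$. The paths are $1\to4$, $3\to2$ and $3\to4$, and $p=6$. Then $p_0=2$ and $x^*=(1,1,1,1)$. The coalition $\{3,4\}$ has value $4$, so provider $3$ can object against $1$ by offering $5/2$ to provider $4$. The only coalition of positive value that contains $1$ and omits $3$ is $\{1,2,4\}$. It has value $4$ and would need $9/2$. Hence $x^*$ is not stable. This objection escapes~\cite[Lemma 4]{CCE}, which treats only objections through $\SSS\setminus\{j\}$.

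\subsection{Providers and rules}

We now build the games used in the rest of the paper. The idea is to let one provider threaten another in exponentially many ways. Each threat recruits a different majority of a committee of referees. To succeed, it must pay every recruited referee, and these payments block all counter-objections except those designed for that particular threat. Each threat can therefore be tuned separately.

Fix $r\ge8$ with $r\equiv2\pmod3$. There are three kinds of providers:
\begin{itemize}
\item a set $R=\{0,\dots,2r-2\}$ of \emph{referees}, partitioned into triples;
\item one or more \emph{pairs} $\{i_m,j_m\}$, whose two members are called \emph{partners};
\item a set $F$ of at least three \emph{free} providers, two of which are named $g$ and $g'$.
\end{itemize}
A \emph{group} is one of the triples or one of the pairs. An \emph{atom} is a pair, a single referee or a single free provider. Let $\chi(X)=1$ if $X$ contains $g$ or $g'$, and $\chi(X)=0$ otherwise.

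Following Graham and Sloane~\cite{GS}, classify the $r$-subsets of $R$ by their sum modulo $2r-1$, and let $\CC$ be a largest class. Its members are called \emph{codewords}. Exchanging one element changes the sum, so
\begin{equation}\label{eq:code}
|a\setminus a'|\ge2\quad\text{for distinct }a,a'\in\CC,
\qquad\text{and}\qquad
|\CC|\ge\frac1{2r-1}\binom{2r-1}{r}\ge\frac{2^{2r-1}}{(2r)^2}.
\end{equation}

\begin{definition}
A \emph{rule} consists of a codeword $a$, a pair $\{i_m,j_m\}$ and a nonempty finite list of \emph{tests} $(D,\gamma)$, where $D\subseteq\SSS\setminus(R\cup\{i_m,j_m\})$ and $\gamma\in[-1,1]$. The rule \emph{fires} at $(u,\pi)\in\RR^\SSS\times\RR$ if each of its tests satisfies
\begin{equation}\label{eq:fire}
u_{j_m}-\frac{u_{i_m}}r+u(R\setminus a)+u(D)-\pi\chi(D)>\gamma .
\end{equation}
\end{definition}

The input of the construction is any set of rules with distinct codewords, in which every pair occurs at least once.

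\subsection{The network}

Let $\Lambda=6n^2$, $H=2\Lambda$ and $\hat p=(n+1)H$. An \emph{offer} is a set $T$ of providers together with a \emph{level} $\ell\in[0,\Lambda]$. We use the following offers.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clll}
\hline
Type & Set & Level & One offer for each\\
\hline
0 & $\SSS$ & $0$ & \\
1 & $\SSS\setminus\{k\}$ & $1$ & provider $k$\\
2 & $\SSS\setminus E$ & $\Lambda$ & two-element subset $E$ of a group\\
3 & $\SSS\setminus(\{f\}\cup Z)$ & $\Lambda-4$ & $f\in F$ and atom $Z\ne\{f\}$\\
4 & $\{j_m\}\cup R$ & $20$ & pair\\
5 & $P_a=\{i_m\}\cup a$ & $10r$ & rule\\
6 & $Q_{a,b,D}=\{j_m,b\}\cup(R\setminus a)\cup D$ & $10+\gamma$ & rule, test $(D,\gamma)$ of it, and $b\in a$\\
\hline
\end{tabular}
\end{center}

Every offer contains at least $r$ of the $2r-1$ referees, so any two offers intersect.

For each offer $(T,\ell)$, the network has a separate path with one service for each member of $T$ and total cost $\hat p-H|T|-\ell$. This cost lies in $[H,\hat p)$. One further path has two services, owned by $g$ and then $g'$, and total cost $\hat p$. We order the path of each offer so that it starts with a referee and ends with a provider outside $R\cup\{g\}$. Then no provider is adjacent to both $s$ and $t$, as assumed in~\cite{CCE}.

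We consider the budgets $p=\hat p+\pi$ with $0\le\pi\le1$. We have $c^\SSS=H$ and $c^{-k}=2H-1$ for every $k$. Hence $v(\SSS)=nH+\pi$, and~\eqref{eq:xstar} gives
\begin{equation}\label{eq:center}
p_0=\hat p-n<p,\qquad x^*=(H+\pi/n)\one ,
\end{equation}
whatever the rules are. The \emph{window} is the set of imputations $x=H\one+u$ with $u(\SSS)=\pi$ and $\|u\|_1\le1$. It contains $x^*$.

\section{Stable imputations of the choreography enactment pricing game}

In the next three lemmas, $x=H\one+u$ lies in the window. The \emph{margin} of an offer $(T,\ell)$ is $\ell+\pi\chi(T)-u(T)$, which differs from its level by at most $2$. Offers of types other than 2 and 3 are called \emph{low}. Their margins are at most $10r+2\le5n$. Only low offers can contain exactly one member of a pair.

\begin{lemma}\label{lem:offers}
If $X$ is the set of some offer, then $e(X)$ is the largest margin of an offer with set $X$. Every other nonempty coalition has negative excess.
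\end{lemma}

\begin{proof}
Suppose that $X$ contains an offer. Then $\SSS\setminus X$ contains none, so $\min(p,c^{-X})=\hat p+\pi\chi(X)$. It follows that
\[
e(X)=\max_{(T,\ell):\,T\subseteq X}\bigl(\ell-H|X\setminus T|\bigr)+\pi\chi(X)-u(X).
\]
A term of the maximum is nonnegative if $T=X$, and at most $-\Lambda$ otherwise. This proves the lemma for such $X$. If $X\ne\emptyset$ contains no offer, then $c^X\ge\hat p$, so $v(X)\le1<x(X)$.
\end{proof}

A coalition of negative excess cannot object, and every bonus blocks it. We may therefore apply Lemma~\ref{lem:bonus} with offers and margins in place of coalitions and excesses. We first consider objections between providers who are not partners.

\begin{lemma}\label{lem:groups}
No provider has a justified objection against a provider other than its partner if and only if there is $\theta\in\RR$ such that
\begin{equation}\label{eq:equal}
u_b=\theta\quad\text{for all }b\in R,\qquad u_{i_m}+u_{j_m}=2\theta\quad\text{for all }m.
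\end{equation}
\end{lemma}

\begin{proof}
The type 2 offer $\SSS\setminus E$ has margin $\Lambda+u(E)\ge\Lambda-1$. The margins of type 3 lie in $[\Lambda-6,\Lambda-2]$. Condition~\eqref{eq:equal} says exactly that all margins of type 2 are equal.

\emph{A free provider never has a justified objection.} Let $f\in F$ object against $l$ through an offer $P$, with bonus $\beta$. If $P$ is low, any type 3 offer that omits $f$ and contains $l$ has a larger margin, and so is not blocked. Otherwise $P$ misses the whole atom of $l$. The atoms other than that one and $\{f\}$ then cover the support of $\beta$, so one of them satisfies $\beta(Z)\ge\beta(\SSS)/n$. The offer $Q=\SSS\setminus(\{f\}\cup Z)$ contains $l$. It is not blocked, because
\[
\beta(Q)\le(1-1/n)(\Lambda+2)\le\Lambda-6 .
\]

\emph{Suppose that \eqref{eq:equal} holds.} Let $k\notin F$ object against a provider $l$ that is not its partner. Some two-element subset $E$ of the group of $k$ contains $k$ and not $l$. The offer $\SSS\setminus E$ has the largest margin of all offers, so it is not blocked.

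\emph{Suppose that \eqref{eq:equal} fails.} If some triple $\{k,l,h\}$ has $u_k<u_l$, let $E=\{l,h\}$. Otherwise $u(E)$ depends only on the group containing $E$, and two groups have different values. In that case, take $k$ in the group with the smaller value, and take $E$ and $l\in E$ in the other group. In both cases $P=\SSS\setminus E$ contains $k$ and omits $l$, and its margin exceeds that of every type 2 offer that contains $l$ and omits $k$.

Choose a number $w$ above the margins of those offers and below the margin of $P$. Then $w>\Lambda-1$. Spread a total bonus $w$ evenly over the referees outside the groups of $k$ and $l$. Consider an offer that contains $l$ and omits $k$. If it has type 2 or 3, it contains all these referees, and so is blocked. If it is low, it contains at least $r-6\ge1$ of them. It then receives at least $w/n>5n$, and is blocked too. Thus $k$ has a justified objection against $l$.
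\end{proof}

The objections between partners implement the rules.

\begin{lemma}\label{lem:rules}
Provider $j_m$ has no justified objection against $i_m$. Provider $i_m$ has a justified objection against $j_m$ if and only if some rule of this pair fires at $(u,\pi)$.
\end{lemma}

\begin{proof}
Write $i=i_m$ and $j=j_m$. The offers that contain $j$ and omit $i$ have type 1, 4 or 6. Their margins lie in $[-1,3]$, $[18,22]$ and $[7,13]$, respectively. The pair has at least one rule, whose offer $P_a$ contains $i$, omits $j$, and has margin at least $10r-2>22$. It counters every objection of $j$ against $i$.

An objection of $i$ against $j$ uses an offer of type 1, 5 or 6. Those of types 1 and 6 are countered by $\{j\}\cup R$. It remains to consider $P_a$ for a rule of this pair. For $b\in a$, let $\mu_b\in[7,13]$ be the largest margin of an offer $Q_{a,b,D}$, taken over the tests of the rule. We claim that $P_a$ supports a justified objection if and only if its margin exceeds $\sum_{b\in a}\mu_b$.

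A bonus is supported on $a$, and $Q_{a,b,D}\cap a=\{b\}$. So a justified objection needs $\beta_b>\mu_b$ for each $b\in a$, which proves necessity.

For sufficiency, take $\beta_b=\mu_b+\varepsilon$ for $b\in a$, with $\varepsilon>0$ small enough. This blocks the type 6 offers of the same rule. A type 6 offer of any other rule, with codeword $a'$, contains $a\setminus a'$. By~\eqref{eq:code} it receives more than $14$, and so is blocked. The offers $\SSS\setminus\{i\}$ and $\{j\}\cup R$ receive more than $7r>22$, and are blocked as well. This proves the claim.

Finally, the margin of $P_a$ is $10r-u_i-u(a)$, whereas
\[
\sum_{b\in a}\mu_b=10r-u(a)+r\max_{(D,\gamma)}\bigl(\gamma+\pi\chi(D)-u_j-u(R\setminus a)-u(D)\bigr).
\]
The first number exceeds the second exactly when every test satisfies~\eqref{eq:fire}.
\end{proof}

Lemmas~\ref{lem:groups} and~\ref{lem:rules} together cover all objections.

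\begin{corollary}\label{cor:window}
An imputation $H\one+u$ in the window is stable if and only if \eqref{eq:equal} holds and no rule fires at $(u,\pi)$.
\end{corollary}

A transfer from $j_m$ to $i_m$ weakens every rule of their pair. With a single pair, such transfers could connect the stable points that we wish to separate. We prevent this with three pairs, arranged so that a transfer within one pair strengthens some rules of the other two.

\begin{lemma}\label{lem:carve}
Let $V=\{z\in\RR^F:z(F)=0\}$. Consider at most $|\CC|-12$ \emph{regions} of $V$, each defined by a nonempty finite system of inequalities $z(D)>\gamma$ with $D\subseteq F$ and $|\gamma|\le1$. There is a set of rules on three pairs with the following property. At budget $\hat p$, the stable imputations of the window are exactly the vectors $H\one+z$ such that $z\in V$, $\|z\|_1\le1$, and $z$ lies in none of the regions. Here $z$ is extended by zero outside $F$.
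\end{lemma}

\begin{proof}
Let $I_m=\{i_1,i_2,i_3\}\setminus\{i_m\}$. Give pair $m$ four rules, each with a single test $(D,0)$, for $D=\emptyset$, $F$, $I_m$ and $I_m\cup F$.

Assume~\eqref{eq:equal}, and put $\alpha_m=u_{i_m}$. As $\pi=0$, the left side of~\eqref{eq:fire} equals
\[
(r+1)\theta-(1+1/r)\alpha_m+u(D).
\]
Moreover, $u(\SSS)=0$ gives $u(F)=-(2r+5)\theta$. Let $\rho=\max\{(r+1)\theta,\,-(r+4)\theta\}\ge0$. None of the twelve rules fires if and only if, for every $m$,
\[
(1+1/r)\alpha_m\ge\rho
\qquad\text{and}\qquad
(1+1/r)\alpha_m\ge\rho+\sum_{m'\ne m}\alpha_{m'} .
\]
The first inequalities give $\alpha_m\ge0$. The sum of the second ones gives
\[
3\rho+(1-1/r)(\alpha_1+\alpha_2+\alpha_3)\le0 .
\]
Hence $\theta=\alpha_1=\alpha_2=\alpha_3=0$, which means that $u$ is supported on $F$. Conversely, if $u$ is supported on $F$, then~\eqref{eq:equal} holds and none of the twelve rules fires.

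For such $u$ and for $D\subseteq F$, inequality~\eqref{eq:fire} reads $u(D)>\gamma$. Add one rule of the first pair for each region, and apply Corollary~\ref{cor:window}.
\end{proof}

Since $z(F\setminus D)=-z(D)$ on $V$, the regions may also use inequalities $z(D)<\gamma$.

So far the network has one path per offer. It can be compressed when the rules are regular. Order the codewords lexicographically by their incidence vectors. A \emph{series} is a set of rules with consecutive codewords, the same pair, and the same one or two test sets $D$, in which each threshold $\gamma$ is an affine function of the rank of the codeword.

\begin{lemma}\label{lem:compact}
Suppose that the rules form polynomially many series, and that their thresholds are rationals of polynomial bit length. Then the same owner sets and path costs, and hence the same game, are realized by a network of polynomial size.
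\end{lemma}

\begin{proof}
There are $O(n^2)$ offers of types 0 to 4, and we keep their paths and the path of $g,g'$. A lexicographic interval splits into $O(n)$ classes, each consisting of all codewords with a given prefix. Fix such a class within a series. It suffices to build one subnetwork for its offers $P_a$, and one for its offers $Q_{a,b,D}$ for each fixed $b$ and test. All subnetworks are then placed in parallel.

Read the referees in order, either skipping or choosing each one. Remember the position, the number of chosen referees, and their sum modulo $2r-1$. This gives a layered graph with $O(n^3)$ nodes whose complete walks are the codewords of the class. Give each skipping arc weight $0$. Give each choosing arc a weight equal to the number of completions that start by skipping at the same node. The weight of a complete walk is then the rank of its codeword in the class; this is enumerative coding~\cite{Cover}.

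For the offers $P_a$, mark the choosing arcs. For the offers $Q_{a,b,D}$, delete the skipping arcs at position $b$, and mark the choosing arcs at $b$ and the skipping arcs elsewhere. Each complete walk splits into $r$ segments that end with their only marked arc, followed by a final unmarked segment, which may be empty. At most one unmarked arc leaves any node, so only polynomially many segments occur.

Turn each segment that occurs into a service, and join consecutive segments. A service is owned by the referee of its marked arc. Final segments are owned by $i_m$ for the offers $P_a$, and by $j_m$ for the offers $Q_{a,b,D}$. In the latter case, append a chain with one service for each member of $D$ and a last service for $j_m$. The paths now have the required owner sets, and they all have the same length, which is at most $n$.

The required cost of a path is $c_0+\sigma\cdot\mathrm{rank}$ for some $c_0\ge H$ and some slope $\sigma$. Divide $c_0$ evenly among the services of a path, and add to the cost of each segment $\sigma$ times its weight. The thresholds lie in $[-1,1]$, so this changes a cost by at most $2<H/n$. All costs are therefore positive.
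\end{proof}

We can now match Theorem~\ref{th:upper}, up to the constant in the exponent.

\begin{theorem}\label{th:lower}
For every large enough $n$, there are a network of polynomial size with $n$ providers and a budget $p>p_0$ for which the bargaining set has at least $2^{n^2/4-O(n\log n)}$ isolated points. One of them is $x^*$.
\end{theorem}

\begin{proof}
Take three pairs, $r=n/4+O(1)$, and $F=\{f_0,f_1,\dots,f_d\}$ with $d=n-2r-6$. The numbers $z_k=z_{f_k}$, $1\le k\le d$, are free coordinates on $V$. Put
\[
q=\left\lfloor\frac{|\CC|-12}{d}\right\rfloor-1,\qquad \delta=\frac1{4dq}.
\]
For each $k=1,\dots,d$, use the $q+1$ regions
\[
z_k<0,\qquad h\delta<z_k<(h+1)\delta\quad(0\le h\le q-2),\qquad z_k>(q-1)\delta .
\]
The points of $V$ outside all the regions form the grid $\{0,\delta,\dots,(q-1)\delta\}^d$, and they satisfy $\|z\|_1\le1/2$. By Lemma~\ref{lem:carve}, they give the only stable imputations of the window at budget $\hat p$. They lie in the relative interior of the window, so they are isolated in $\BB$. By~\eqref{eq:center}, the point $z=0$ gives $x^*$.

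We have $d=n/2-O(1)$, and $q\ge2^{n/2-O(\log n)}$ by~\eqref{eq:code}. So the number $q^d$ of points is as claimed. With codewords assigned in order, the rules form $O(d)$ series, and Lemma~\ref{lem:compact} applies.
\end{proof}

Thus an exact detector that compares the observed profits with a list of imputations, or even of convex sets, needs $2^{\Omega(n^2)}$ entries in the worst case. The next theorem shows that the individual components have no special form either.

\begin{theorem}\label{th:shape}
Every connected component of the bargaining set of a TU game is admissible. Conversely, let $K\subset\RR^d$ be nonempty and admissible. Then there are a network, a budget $p>p_0$ and an injective affine map that sends $K$ onto a union of connected components of $\BB$.
\end{theorem}

\begin{proof}
A component of $\BB$ is a union of some of the polytopes that make up $\BB$, which proves the first claim.

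For the converse, let $C\ge2$ be an integer bounding the absolute values of the coefficients that define $K$. Let $F$ be the disjoint union of sets $F_k^+$ and $F_k^-$, $1\le k\le d$, each of size $C$. For all $f\in F_k^+$ and $f'\in F_k^-$, use the two regions $z_f+z_{f'}>0$ and $z_f+z_{f'}<0$. The remaining vectors are those equal to some $\zeta_k$ on $F_k^+$ and to $-\zeta_k$ on $F_k^-$. They form an injective linear image of $\RR^d$ in $V$. On this image, every linear form in the description of $K$ equals $z(D)$ for some $D\subseteq F$.

Shrink $K$ so that all right-hand sides lie in $[-1,1]$ and $\|z\|_1<1$ on its image. A point lies outside $K$ exactly when it violates one inequality of each polytope of $K$. For each choice of one inequality per polytope, use the region where all the chosen inequalities are violated. Take $r$ large enough to supply the codewords.

By Lemma~\ref{lem:carve}, the intersection of $\BB$ with the window is the image of $K$. It is compact and lies in the relative interior of the window, so it is both closed and open in $\BB$.
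\end{proof}

\section{Comparison with the payment of a truthful mechanism}

The bargaining set is nonempty whenever an imputation exists~\cite{DM63,Peleg}. So the VCG payment cannot be a threshold for the existence of stable imputations. The natural reading of~\cite[Theorem 2]{CCE} is that it is a threshold for the stability of $x^*$. Our example shows that $p_0$ is not such a threshold. We now show that no subexponential number of thresholds can replace it.

\begin{theorem}\label{th:budget}
For a network with $n$ providers, let $\Pi$ be the set of budgets $p\ge c^\SSS$ at which $x^*$ is a stable imputation.
\begin{enumerate}
\item The set $\Pi$ is a union of $O(n^24^n)$ intervals.
\item Let $n$ be large enough, and let $J\subseteq[0,1]$ be a union of $q$ disjoint closed intervals, where $1\le q\le2^n/n^3$. There are a network with $n$ providers and a number $\hat p>p_0$ such that
\[
\Pi\cap[\hat p,\hat p+1]=\hat p+J .
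\]
For $J=\bigcup_{h=0}^{q-1}\bigl[\frac{2h}{2q},\frac{2h+1}{2q}\bigr]$, the network can be chosen of polynomial size.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Cut the budget axis at the finite numbers $c^X$ and, for each provider, at the least cost of a path that uses one of its services. There are at most $2^n+n$ cut points. On each open piece, $A$ is constant, and both $v$ and $x^*$ are affine in $p$. So $x^*$ is an imputation on a subinterval of the piece. By the convexity in Lemma~\ref{lem:bonus}, each of the $M=n(n-1)2^{n-2}$ triples $(i,j,P)$ removes one interval from it. At most $M+1$ intervals remain in each piece.

(2) Use a single pair, and choose $r$ so that $3\le|F|\le8$. By~\eqref{eq:code}, $|\CC|\ge2^{n-10}/n^2\ge q+1$ for large $n$. At budget $\hat p+\pi$, the imputation $x^*$ corresponds to $u=(\pi/n)\one$, which satisfies~\eqref{eq:equal}. The left side of~\eqref{eq:fire} is then $\kappa\pi$ for $D=\emptyset$ and $-\kappa'\pi$ for $D=\{g\}$, where
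\[
\kappa=\frac{r-1/r}{n}\in(0,1),\qquad \kappa'=1-\frac{r+1-1/r}{n}\in(0,1).
\]
For $\lambda\in[0,1]$, the test $(\emptyset,\kappa\lambda)$ therefore expresses $\pi>\lambda$, and the test $(\{g\},-\kappa'\lambda)$ expresses $\pi<\lambda$.

The set $\RR\setminus J$ consists of $q+1$ open intervals. Each is described by one rule with one or two such tests. By Corollary~\ref{cor:window}, for $\pi\in[0,1]$ the imputation $x^*$ is stable exactly when $\pi\in J$. For the equally spaced set $J$, the rules form three series, and Lemma~\ref{lem:compact} applies.
\end{proof}

For a given $n$, all the networks in part (2) have the same $c^\SSS$ and the same costs $c^{-j}$. These numbers determine the VCG payment and the imputation $x^*$, but they do not determine whether $x^*$ is stable.

\section{Related work}

The choreography enactment pricing game is due to Cohen, Cordeiro and Echabbi~\cite{CCE}. It is related to the shortest path games of Fragnelli et al.~\cite{FGM} and to the path coalitional games of Aziz and S{\o}rensen~\cite{AS}. Those two papers mainly study the core and its relaxations, in games where the value of a coalition does not depend on the paths outside it.

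Aumann and Maschler~\cite{AM} introduced the bargaining set. Davis and Maschler~\cite{DM63} and Peleg~\cite{Peleg} proved that the version used here is nonempty. The closest structural result is Maschler's description of it by linear inequalities~\cite{Maschler}. Lemma~\ref{lem:bonus} is a form of that description, and Theorem~\ref{th:shape} is a converse to it for components. A bound on the number of components in the complement of a union of convex sets is due to Kovalev~\cite{Kovalev}. Theorem~\ref{th:upper} applies this known principle to objections. We know of no earlier estimate of the largest number of components of a bargaining set.

More is known about the kernel~\cite{DM65}, a subset of the bargaining set. Maschler and Peleg~\cite{MP} determined its largest dimension, and examples of Kopelowitz~\cite{Kopelowitz} and Stearns~\cite{Stearns} show that it can be disconnected. The stable points that we construct lie outside the kernel. At a kernel point with $x_j>v(\{j\})$, the best excess of a coalition containing $i$ but not $j$ is at most the best excess of one containing $j$ but not $i$. For $i=i_m$ and $j=j_m$, throughout our window, the first is at least $10r-2$ and the second is at most $22$.

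Greco et al.~\cite{GMPS} proved that testing membership in the bargaining set is $\Pi_2^p$-complete for graph games. Our bounds concern the structure of the set and need no complexity assumption.

Universality theorems are well established for Nash equilibria. See Datta~\cite{Datta}, Levy~\cite{Levy}, and Vigeral and Viossat~\cite{VV}; the last two also use auxiliary players to exclude unwanted points. Theorem~\ref{th:shape} is analogous to the result of Balkenborg and Vermeulen~\cite{BV}, who realize every nonempty connected compact semi-algebraic set, up to homeomorphism, as a component of Nash equilibria.

\section{Conclusion}

The largest number of components of the bargaining set is $2^{\Theta(n^2)}$, both for choreography enactment pricing games with $n$ providers and for all TU games with $n$ players. Every connected admissible set occurs as a component, up to affine isomorphism. In the worst case, the stability of the imputation proposed in~\cite{CCE} changes $2^{\Theta(n)}$ times as the budget grows. All of this happens above the VCG payment.

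Two questions remain open. The first is the constant in front of $n^2$, which our bounds place between $1/4$ and $1$. The second is the number of components when every provider owns a single service. The example of Section~\ref{sec:game} shows that $x^*$ can be unstable in that case too, but our lower bounds use providers that own many services.

\end{document}
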